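# A Short Proof of the Kuczyński–Woźniakowski Probabilistic Bounds for the Lanczos Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Lanczos algorithm in exact arithmetic for a symmetric positive definite matrix and a starting vector uniformly distributed on the unit sphere. Kuczyński and Woźniakowski bounded the probability that the $k$-th step misses the largest eigenvalue by more than a given factor, in terms of the number of eigenvalues below the corresponding threshold. We prove their theorem, with the same constants, from one Rayleigh quotient and the maximum of the normal density. Their companion bounds for the smallest eigenvalue and the condition number follow by a substitution and a union bound.

## 1 Introduction

The extremal eigenvalues of a large symmetric positive definite matrix $A$ are usually estimated from a few matrix-vector products. The Lanczos algorithm does this by optimizing the Rayleigh quotient over the Krylov subspace generated by a vector $b$. No fixed $b$ is good for all matrices, so one draws $b$ at random and asks for the probability of failure.

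Kuczyński and Woźniakowski [5] gave a bound on this probability which does not depend on the spectrum. In [6] they gave a finer one, in which the dimension is replaced by the number of eigenvalues too small to be acceptable answers. This is Theorem 3 of [6], the main result of that paper. Its proof passes through a minimax problem for polynomials to the measure of a cone. That measure is estimated by a triple integral over the unit ball, with the help of a table of integrals and the beta function. The argument is then repeated for the smallest eigenvalue.

Our proof rests on the observation that the quotient of gamma functions in their theorem is $\sqrt{2/\pi}$ times the mean length of a Gaussian vector. The whole integration can therefore be replaced by the inequality
$$\mathbb P(|g_1|\le X)\le\sqrt{2/\pi}\;\mathbb E X,$$
valid for a standard normal $g_1$ and an independent $X\ge0$. The monotonicity and the size of the constants are read off from the same observation, and no minimax problem is needed.

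Section 2 fixes the notation. In Section 3 we prove Theorem 3 of [6]. We allow semidefinite matrices, so that Theorem 4 and Corollary 1 of [6], on the smallest eigenvalue, become special cases. We also recover the spectrum-independent probability bound of [5], with $1.596$ in place of $1.648$. Section 4 gives Theorems 6 and 7 of [6], on the condition number. Section 5 contains two remarks that are not needed for the proofs. Theorems 1, 2(b) and 5 of [6] are deduced there from [5], and we do not treat them.

The ingredients are not new. The test polynomial, and the cone to which it leads, are those of [5] and [6]. Bounding the probability that one component of $b$ is small goes back at least to Dixon [1], and the normal density estimate is standard. Van Dorsselaer, Hochstenbach and van der Vorst [2] combine Lanczos, Ritz and Chebyshev polynomials with the exact distribution of that component. Hajłasz, Musco, Weare and Webber [4] use Chebyshev polynomials of the fourth kind to get a deterministic bound in terms of it.

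The closest later work is by Tropp [7] and Urschel [8], who both replace the sphere by independent Gaussian coordinates. We take this device from them. Tropp streamlines [5] and extends it to block methods by a Laplace transform argument, which for one starting vector gives the constant $4$. Urschel treats uniform error estimates and lower bounds. To our knowledge, none of these later papers proves Theorem 3 of [6] with its eigenvalue count and its constant.

## 2 Lanczos algorithm with a random start

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let $m$ be the number of distinct eigenvalues. All other counts of eigenvalues include multiplicity.

For $b\ne0$ and $k\ge1$, put $A_k=\operatorname{span}(b,Ab,\dots,A^{k-1}b)$. The Lanczos approximations to $\lambda_1$ and $\lambda_n$ are
$$\hat\xi_k=\max_{0\ne y\in A_k}\frac{(Ay,y)}{(y,y)},\qquad \xi_k=\min_{0\ne y\in A_k}\frac{(Ay,y)}{(y,y)},$$
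so that $\lambda_n\le\xi_k\le\hat\xi_k\le\lambda_1$.

Let $\mu$ be the uniform probability measure on the unit sphere $S_n\subset\mathbb R^n$. If $g_1,\dots,g_n$ are independent standard normal variables and $g=\sum_i g_iv_i$, then $g/\|g\|$ has distribution $\mu$. Since $A_k$ does not depend on the length of $b$, we may compute probabilities with $b=g$.

Let $R_d$ be the length of a standard normal vector in $\mathbb R^d$, with $R_0=0$, and put $c_d=\sqrt{2/\pi}\;\mathbb ER_d$. For $d\ge1$, polar coordinates give
$$c_d=\sqrt{\frac2\pi}\;\frac{\int_0^\infty r^{d}e^{-r^2/2}\,dr}{\int_0^\infty r^{d-1}e^{-r^2/2}\,dr}=\frac{2\,\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)}.\tag{1}$$
Adding a coordinate lengthens a vector, so $c_d$ increases with $d$. Since $\mathbb ER_d^2=d$, we have $c_d\le\sqrt{2d/\pi}$.

The Chebyshev polynomial of the second kind $U_{2(k-1)}$ is even. Hence $Q(x)=U_{2(k-1)}(\sqrt x)$ is a polynomial of degree $k-1$, and by the definition of $U_{2(k-1)}$,
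$$Q(\cos^2t)\sin t=\sin((2k-1)t),\qquad Q(\cosh^2t)\sinh t=\sinh((2k-1)t).\tag{2}$$
In particular, $Q(x)>0$ for $x>1$.

## 3 Bounds on the extremal eigenvalues

For $\theta>1$ and $\eta<1$, the sets of successful starting vectors are
$$L_k=\{b\in S_n:\hat\xi_k\le\lambda_1\le\theta\hat\xi_k\},\qquad M_k=\{b\in S_n:\eta\,\xi_k\le\lambda_n\le\xi_k\}.$$

**Theorem 1** *Let $A\neq0$ be symmetric positive semidefinite and let $\theta>1$.*

*(a) If $k\ge m$, then $\mu(L_k)=1$.*

*(b) If $d\in\{0,\dots,n-1\}$ and at most $d$ eigenvalues are smaller than $\lambda_1/\theta$, then for every $k\ge1$,*
$$\mu(L_k)\ge1-\frac{c_d}{\sqrt{\theta-1}\;U_{2(k-1)}(\sqrt\theta)}.$$

**Proof:** (a) Let $P$ be the polynomial of degree $m-1$ equal to $1$ at $\lambda_1$ and to $0$ at the other distinct eigenvalues. With probability one, $P(A)g\in A_k$ is an eigenvector for $\lambda_1$, and then $\hat\xi_k=\lambda_1$.

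(b) Scale $A$ so that $\lambda_1=\theta$. Failure then means $\hat\xi_k<1$. The polynomial $f(x)=(x-1)Q^2(x)$ is nonnegative on $[1,\infty)$, and by (2) it is at least $-1$ on $[0,1]$. If $\hat\xi_k<1$, the vector $y=Q(A)g\in A_k$ therefore satisfies
$$0\ \ge\ (Ay,y)-(y,y)\ =\ \sum_{i=1}^nf(\lambda_i)\,g_i^2\ \ge\ f(\theta)\,g_1^2-R^2,\tag{3}$$
where $R$ is the length of $(g_{n-d+1},\dots,g_n)$. The variable $g_1$ is independent of $R$ and has density at most $1/\sqrt{2\pi}$. Conditioning on $R$, we get
$$1-\mu(L_k)\ \le\ \mathbb P\Big(|g_1|\le\frac{R}{\sqrt{f(\theta)}}\Big)\ \le\ \sqrt{\frac2\pi}\;\frac{\mathbb ER}{\sqrt{f(\theta)}}\ =\ \frac{c_d}{\sqrt{f(\theta)}}.\qquad\square$$

Theorem 1 contains every assertion of Theorem 3 of [6]. Let $A$ be positive definite and $\operatorname{cond}A=\lambda_1/\lambda_n$. Then $\mu(L_k)=1$ for $k\ge m$ by (a), and for $\theta\ge\operatorname{cond}A$ by (b) with $d=0$. For $1<\theta<\operatorname{cond}A$, define $j\in\{2,\dots,n\}$ by $\lambda_j\le\lambda_1/\theta<\lambda_{j-1}$ and take $d=n-j+1$. By (1) and $c_d\le c_{n-1}$,
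$$\begin{aligned}\mu(L_k)&\ge1-\frac{2\,\Gamma((n-j)/2+1)}{\sqrt\pi\,\Gamma((n-j+1)/2)}\;\frac1{\sqrt{\theta-1}\;U_{2(k-1)}(\sqrt\theta)}\\[2pt]&\ge1-\frac{2\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\;\frac1{\sqrt{\theta-1}\;U_{2(k-1)}(\sqrt\theta)}.\end{aligned}$$
These are the two inequalities of that theorem.

The smallest eigenvalue is handled by reflecting the spectrum.

**Theorem 2** *Let $A$ be symmetric positive definite with $\operatorname{cond}A\le K$, and let $\eta<1$.*

*(a) If $k\ge m$ or $\eta\le1/\operatorname{cond}A$, then $\mu(M_k)=1$.*

*(b) Let $\eta>1/K$ and $z=(\eta K-1)/(1-\eta)$. If $d\in\{0,\dots,n-1\}$ and at most $d$ eigenvalues are larger than $\lambda_n/\eta$, then for every $k\ge1$,*
$$\mu(M_k)\ge1-\frac{c_d\,\sqrt z}{U_{2(k-1)}\big(\sqrt{1+1/z}\,\big)}.$$

**Proof:** If $\eta\le1/\operatorname{cond}A$, then $\eta\,\xi_k\le\lambda_n$ for every $b$. In all remaining assertions $\eta>1/K$. Apply Theorem 1 to
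$$B=K\lambda_nI-A\ge0,\qquad\theta=\frac{K-1}{K-1/\eta}=1+\frac1z.$$
The matrix $B$ has the same Krylov subspaces as $A$, so its largest Lanczos approximation is $K\lambda_n-\xi_k$. Its threshold is $\lambda_1(B)/\theta=K\lambda_n-\lambda_n/\eta>0$. Thus the set $L_k$ for $B$ is the set $M_k$ for $A$. The eigenvalues of $B$ below the threshold correspond to the eigenvalues of $A$ above $\lambda_n/\eta$. $\square$

Theorem 4 of [6] is the case $K=\operatorname{cond}A$, with $d=j-1$ and $d=n-1$, where now $\lambda_n/\lambda_{j-1}<\eta\le\lambda_n/\lambda_j$. Corollary 1 of [6] is the case of general $K$ and $d=n-1$. Its factor $0.824\sqrt n$, stated for $n\ge8$, can be replaced by $\sqrt{2n/\pi}<0.798\sqrt n$ for every $n$.

Theorem 1 also yields a bound that does not depend on the spectrum.

**Corollary 1** *Let $A$ be symmetric with $\lambda_1>\lambda_n$, and let $0<\varepsilon<1$. Each of the events*
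$$\lambda_1-\hat\xi_k>\varepsilon(\lambda_1-\lambda_n),\qquad\xi_k-\lambda_n>\varepsilon(\lambda_1-\lambda_n)$$
*has probability at most $\sqrt{8n/\pi}\;e^{-(2k-1)\sqrt\varepsilon}$.*

**Proof:** Let $p$ be either probability. Put $t=\operatorname{artanh}\sqrt\varepsilon\ge\sqrt\varepsilon$ and $\tau=(2k-1)t$. Apply Theorem 1 to $A-\lambda_nI$ or to $\lambda_1I-A$, with $d=n-1$ and $\theta=1/(1-\varepsilon)=\cosh^2t$. By (2), $p\sinh\tau\le c_{n-1}$. Since $p\le1$,
$$p^2e^{2\tau}\le p^2(2+4\sinh^2\tau)\le2+\frac{8(n-1)}\pi\le\frac{8n}\pi.\qquad\square$$

Note that $\sqrt{8/\pi}<1.596$, and that $\lambda_1-\lambda_n<\lambda_1$ for positive definite $A$. Corollary 1 therefore implies the bound $1.648\sqrt n\,e^{-(2k-1)\sqrt\varepsilon}$ on the probability of an error greater than $\varepsilon\lambda_1$, given in Theorem 4.2 of [5] and Theorem 2(a) of [6].

## 4 Bounds on the condition number

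For positive definite $A$, the Lanczos estimate of the condition number is $\kappa_k=\hat\xi_k/\xi_k\le\operatorname{cond}A$. For $\alpha>1$, let
$$Z_k=\{b\in S_n:\operatorname{cond}A\le\alpha\,\kappa_k\}.$$

**Theorem 3** *Let $A$ be symmetric positive definite with $\operatorname{cond}A\le K$, and let $\alpha=\theta/\eta$ with $0<\eta<1<\theta$.*

*(a) If $k\ge m$, or if both $\theta\ge\operatorname{cond}A$ and $\eta\le1/\operatorname{cond}A$, then $\mu(Z_k)=1$.*

*(b) Let $d,d'\in\{0,\dots,n-1\}$. Suppose that at most $d$ eigenvalues are smaller than $\lambda_1/\theta$ and at most $d'$ are larger than $\lambda_n/\eta$. If $\eta>1/K$ and $z=(\eta K-1)/(1-\eta)$, then*
$$\mu(Z_k)\ge1-\frac{c_d}{\sqrt{\theta-1}\;U_{2(k-1)}(\sqrt\theta)}-\frac{c_{d'}\sqrt z}{U_{2(k-1)}\big(\sqrt{1+1/z}\,\big)}.$$
*If $\eta\le1/K$, the bound holds without the last term.*

**Proof:** On $L_k\cap M_k$ we have $\lambda_1/\lambda_n\le\theta\hat\xi_k/(\eta\,\xi_k)=\alpha\kappa_k$. Hence $\mu(Z_k)\ge\mu(L_k)+\mu(M_k)-1$, and Theorems 1 and 2 apply. $\square$

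Taking $K=\operatorname{cond}A$ and the eigenvalue counts used in Section 3 gives Theorem 6 of [6]. Taking $d=d'=n-1$ gives Theorem 7 of [6].

## 5 Final Remarks

**Remark 1**

The constant $c_d$ also has a geometric meaning, which gives a second way to finish the proof of Theorem 1 for $d\ge1$. Put $\beta=f(\theta)^{-1/2}$. The direction of $(g_1,g_{n-d+1},\dots,g_n)$ is uniform on $S_{d+1}$. By (3), failure places it in the image of the cylinder $[-\beta,\beta]\times S_d$ under $x\mapsto x/\|x\|$. On $\|x\|\ge1$ this map does not increase distances, and so does not increase area. The failure probability is thus at most
$$2\beta\,\frac{\operatorname{area}(S_d)}{\operatorname{area}(S_{d+1})}=c_d\,\beta,$$
because $\operatorname{area}(S_d)=2\pi^{d/2}/\Gamma(d/2)$.

**Remark 2**

We show that the short proof wastes no constant factor. For no $k$ can $c_d$ in Theorem 1 be replaced by $\gamma c_d$ with $\gamma<1$ depending only on $k$. Eigenvalues of high multiplicity are used for lower bounds in [8], and the choice of nodes follows the classical worst case for conjugate gradients, see [3].

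Let $x_l=\cos^2\frac{(2l-1)\pi}{4k-2}$ for $l=1,\dots,k$, and let $\ell_l$ be the Lagrange basis polynomials for these nodes. By (2), $Q(x_l)=(-1)^{l-1}/\sqrt{1-x_l}$, which has the sign of $\ell_l(\theta)$ for $\theta>1$. Hence the numbers
$$p_l(\theta)=\ell_l(\theta)\,Q(x_l)/Q(\theta)$$
are positive and sum to one. They have positive limits $p_l$ as $\theta\to\infty$, since $\ell_l$ and $Q$ have the same degree.

Fix $N\ge1$. Let $A$ have the simple eigenvalue $\theta$ and the eigenvalues $x_l$ with multiplicities $d_l=\lceil p_lN\rceil+2$. Then $d=n-1\le N+3k$. Let $W_l$ be the squared length of the projection of $g$ on the eigenspace of $x_l$, and put $H_\theta=\sum_lp_l^2(\theta)/W_l$. For any polynomial $P\ne0$ of degree less than $k$, interpolation and the Cauchy–Schwarz inequality give
$$\frac{P^2(\theta)}{Q^2(\theta)}=\Big(\sum_lp_l(\theta)\frac{P(x_l)}{Q(x_l)}\Big)^2\le H_\theta\sum_l(1-x_l)P^2(x_l)W_l.$$
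If $f(\theta)g_1^2H_\theta<1$, it follows that $(Ay,y)<(y,y)$ for every such $y=P(A)g$, so the algorithm fails.

Put $H=\sum_lp_l^2/W_l$. Since $\mathbb E(1/W_l)=1/(d_l-2)$, we have $\mathbb EH\le1/N$. Conditioning on the $W_l$ and using Fatou's lemma and Jensen's inequality,
$$\liminf_{\theta\to\infty}\sqrt{f(\theta)}\,\big(1-\mu(L_k)\big)\ge\sqrt{\frac2\pi}\;\mathbb E\big(H^{-1/2}\big)\ge\sqrt{\frac{2N}\pi}\ge c_d\sqrt{\frac N{N+3k}}.$$
Taking $N$ large proves the claim. It also holds among positive definite matrices. Indeed, the failure event for $A+\delta I$ is $\{\hat\xi_k<1-\delta(1-1/\theta)\}$, with $\hat\xi_k$ computed for $A$, and it increases to $\{\hat\xi_k<1\}$ as $\delta\downarrow0$.
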